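# Sharp asymptotic limits of randomized smoothing on a bounded pixel range

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing is usually analyzed for noise that is independent of the input. Images, however, lie in the cube $[0,1]^d$, and a mechanism may exploit this. We ask (i) how small the expected $\ell_\infty$ noise can be, over *all* mechanisms on the cube, for a given certified radius, and (ii) when additive noise is the best choice. We fix the divergence budget and let $d\to\infty$.

For $\ell_\infty$ robustness under the maximal relative Rényi divergence $D_{MR}$, truncated at an order that grows but is $o(\sqrt d/\log d)$, we determine the limiting noise–radius curve exactly. The same curve is a lower bound for untruncated $D_{MR}$, and for $\ell_2$ robustness under $D_\infty$. In those two settings, a mechanism built from Brownian motion on the 3-sphere attains it at the noise levels $1/4,1/6,1/8,\dots$. In all three settings we find the exact radius beyond which nothing asymptotically beats a constant grey image. Additive noise, even when clipped, is no better than grey at half that radius. In contrast, below the grey level, the Gaussian mechanism ($D_{MR}$, $\ell_2$) and the exponential mechanism ($D_\infty$, $\ell_\infty$) are optimal among all mechanisms, including the leading constant.

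## 1 Introduction

Neural classifiers can be misled by small changes to their input. Randomized smoothing protects an arbitrary classifier by passing its input through a random mechanism whose output distribution varies slowly (Lecuyer et al., 2019; Cohen et al., 2019). The cost is the damage done to the image.

The unified framework of Anonymous (n.d.), which we call UF, measures this damage by $\mathbb E\|\mathcal A(x)-x\|_\infty$. It treats two divergences, $D_\infty$ and $D_{MR}$, and two attack norms, $\ell_2$ and $\ell_\infty$. It concludes that the exponential mechanism is optimal in order for ($D_\infty$, $\ell_\infty$), and that Gaussian noise is within $O(\sqrt{\log d})$ of optimal for $D_{MR}$.

The lower bounds of UF (Theorems 12, 16 and 17) are stated for mechanisms that map a cube into itself. Such a mechanism cannot add nonzero noise that is independent of the input. Once dependence is allowed, returning the centre of the cube costs only half the side length, which is below the stated bounds for large $d$. What, then, is the true trade-off on a cube? Can a mechanism use the boundary to gain on *every* image, including those far from the boundary?

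Our contributions are as follows. All limits are for $d\to\infty$ with the budget $\epsilon$ fixed.

1. We find the least worst-case Fisher information of a channel on $[0,1]$ whose error never exceeds $\alpha$, for every $\alpha<1/2$. We construct an optimal channel and a least favourable prior.
2. We show that the resulting curve $\Psi$ is the exact limiting trade-off for $\ell_\infty$ robustness under truncated $D_{MR}$. The lower bound allows arbitrary dependence on the input and between pixels.
3. We prove the same lower bound for ($D_{MR}$, $\ell_\infty$) and ($D_\infty$, $\ell_2$), and give one construction that achieves an upper bound $\overline\Psi$ for both. The bounds agree at the noise levels $1/(2n)$, and they reach $1/2$ at the same radius. At other radii we do not close the gap.
4. We show that additive noise is strictly suboptimal in these settings, at every radius below that threshold.
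5. We show that in the two remaining settings nothing improves on the mechanisms of UF, apart from the constant mechanism.

| Setting | Radius $r$ | Least noise as $d\to\infty$ | Upper bound from |
|---|---|---|---|
| $D_{MR}$, $\ell_2$ | $\tau\sqrt{\epsilon/\log d}$ | $\min(\tau,1/2)$ | Gaussian mechanism |
| $D_\infty$, $\ell_2$ | $\tau\epsilon/(\pi\sqrt d)$ | between $\Psi(\tau)$ and $\overline\Psi(\tau)$ | diffusion mechanism |
| $D_\infty$, $\ell_\infty$ | $\tau\epsilon/d$ | $\min(\tau,1/2)$ | exponential mechanism |
| $D_{MR}$, $\ell_\infty$ | $(\tau/\pi)\sqrt{2\epsilon/d}$ | between $\Psi(\tau)$ and $\overline\Psi(\tau)$ | diffusion mechanism |
| truncated $D_{MR}$, $\ell_\infty$ | $(\tau/\pi)\sqrt{2\epsilon/d}$ | $\Psi(\tau)$ | optimal one-pixel channel |

Table 1: Summary of results. The second column defines the normalized radius $\tau$.

## 2 Related Work

Three lines of work are close to ours. The first establishes the $d^{-1/2}$ barrier for $\ell_\infty$ smoothing (Yang et al., 2020; Blum et al., 2020; Kumar et al., 2020; Zheng et al., 2020). These results give the order of the radius, up to constant or logarithmic factors, but not the optimal trade-off on the cube. For $(\epsilon,\delta)$-privacy, Dagan & Kur (2022) and Ghazi et al. (2021) removed the logarithmic loss of Gaussian noise, without sharp constants.

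The second line designs input-dependent mechanisms (Alfarra et al., 2020; Súkeník et al., 2022). Levine & Feizi (2021) use the bounded pixel range in a non-additive mechanism for $\ell_1$ attacks.

The third concerns the density $\sin^2$, which minimizes Fisher information on an interval. It is the asymptotically least favourable prior of Bickel (1981), and the optimal bounded additive noise of Farokhi & Sandberg (2019). Its products underlie the rounding schemes and toric spines of Kindler et al. (2008) and Alon & Klartag (2009). Our one-pixel problem constrains the input range and the error together, and we know of no earlier solution to it.

We also use the heat-flow gradient estimate (Bakry et al., 2014), an exponential inequality of Delyon (2009), and an interpolation argument known from shift Harnack inequalities (Wang, 2014; Altschuler & Chewi, 2024). Sharing one random scale among all coordinates resembles the sampler of Steinke & Ullman (2016).

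## 3 Robustness on a Bounded Range

**Definition 1 (Mechanism).** A mechanism $\mathcal A$ assigns to each $x\in[0,1]^d$ a distribution $P_x$ on $[0,1]^d$. Its *magnitude* is $\sup_x\mathbb E\|\mathcal A(x)-x\|_\infty$.

The constant mechanism $\mathcal A(x)=(1/2,\dots,1/2)$ has magnitude $1/2$.

**Definition 2 (Robustness).** Let $D_q$ be the Rényi divergence of order $q$. Put
$$D_{MR}=\sup_{q>1}D_q/q,\qquad D_{MR}^{Q}=\sup_{1<q\le Q}D_q/q .$$
A mechanism is $(r,D,\ell_p,\epsilon)$-robust if $D(P_x\|P_{x'})\le\epsilon$ for all $x,x'\in[0,1]^d$ with $\|x-x'\|_p\le r$.

Truncation at a growing order is mild: certificates for fixed class probabilities use only bounded orders (Appendix A).

**Definition 3 (Least noise).** Fix $\epsilon,\tau>0$ and a row of Table 1. Then $\alpha_d^*(\tau)$ is the infimum of the magnitudes of the robust mechanisms, with $r$ as in that row.

We next define the curve that governs the problem. The parameter $\ell=1/(2\alpha)$ counts how many error windows fit in the pixel range.

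**Definition 4 (Trade-off curve).** For an integer $\ell\ge2$, let $v(\ell)=\pi\sqrt{1-\ell^{-2}}$. For $\ell=n+\eta$ with integer $n\ge1$ and $0<\eta<1$, let $v(\ell)$ be the unique $v\in(0,\pi)$ such that
$$\min_{a,b}\Big[\sqrt{\eta^2v^2+\gamma_1^2}+\sqrt{(1-\eta)^2v^2+\gamma_2^2}\,\Big]=\pi. \tag{1}$$
Here $a,b$ range over the unit vectors of $\mathbb R^n$, and
$$\gamma_1=\arccos\sum_{j=1}^{n-1}a_jb_{j+1},\qquad \gamma_2=\arccos\sum_{j=1}^{n}a_jb_j .$$
For $0<\alpha<1/2$ and $\tau>0$, set
$$R(\alpha)=\frac{\pi\alpha}{v(1/(2\alpha))},\qquad \Psi(\tau)=\inf\{\alpha\in(0,\tfrac12):R(\alpha)>\tau\},$$
where the infimum of the empty set is $1/2$.

**Theorem 5 (One pixel).** *Let $0<\alpha<1/2$ and $\lambda=\pi^2/(4R(\alpha)^2)$.*

*(i) There is an absolutely continuous probability measure $\mu$ on $[0,1]$ such that*
$$\int f'^2\,d\mu\ge\lambda\int f^2\,d\mu \tag{2}$$
*for every Lipschitz $f:[0,1]\to\mathbb R$ that vanishes outside an interval of length $2\alpha$.*

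*(ii) There are a finite measure $m$ on a set of labels $y$, points $c_y\in[0,1]$, and nonzero Lipschitz functions $u_y:[0,1]\to[0,\infty)$ vanishing for $|x-c_y|>\alpha$, such that*
$$\int u_y(x)^2\,m(dy)=1\ \text{ for all }x,\qquad \int u_y'(x)^2\,m(dy)=\lambda\ \text{ for a.e. }x .$$

Part (ii) describes a channel: draw $y$ from $u_y(x)^2m(dy)$ and return $c_y$. Its error is at most $\alpha$ and its Fisher information is $4\lambda$. Integrating (2) over labels shows that no channel of this form has smaller worst-case Fisher information.

For the untruncated divergences we also need
$$\tau_n=\frac1{2\sqrt{n^2-1}},\qquad \overline\Psi(\tau)=\min\Big\{\frac12,\ \frac{1+\tau}4,\ \inf_{n\ge2}\max\Big(\frac1{2n},\ \tau\sqrt{1-n^{-2}}\Big)\Big\}.$$

**Corollary 6.**

*(a) $R(\alpha)/\alpha$ is nondecreasing. Hence $R$ is strictly increasing and $\Psi(R(\alpha))=\alpha$.*

*(b) $\Psi(\tau)=\overline\Psi(\tau)=1/2$ for $\tau\ge1$, and*
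$$\Psi(\tau)=\frac{4\tau+1-\sqrt{7\tau^2-4\tau+1}}6\qquad\text{for }\tau_2\le\tau\le1 .$$

*(c) $\Psi(\tau_n)=\overline\Psi(\tau_n)=1/(2n)$ for $n\ge2$. Both functions equal $\tau-2\tau^3+O(\tau^4)$ as $\tau\to0$.*

*(d) $\overline\Psi(\tau)<\min(\tau,1/2)$ for $0<\tau<1$.*

The support of the one-pixel channel moves with $x$, so its Rényi divergences can be infinite. When $\alpha=1/(2n)$, we can repair this at all orders at once. The least favourable prior is then proportional to $\sin^2(\pi x)$, which is the law of the latitude of a uniform point on a 3-sphere. The *diffusion mechanism* places each pixel on a meridian, runs independent Brownian motions for one shared exponential time, and applies the channel to the resulting latitudes. A variant on the real line handles magnitudes near $1/2$.

**Theorem 7 (Diffusion mechanism).** *Let $(\rho,\alpha)$ be either $(\tau_n,1/(2n))$ with $n\ge2$, or $(\rho,(1+\rho)/4)$ with $0<\rho<1$. For $d\ge1$ and $N>0$, put $L^2=\pi^2d/\rho^2+2N$. There is a mechanism of magnitude at most $\alpha+(\sqrt6+2\sqrt{\log d})/\sqrt N$ such that, for all $x,x'$,*
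$$D_\infty(P_x\|P_{x'})\le L\|x-x'\|_2,\qquad D_{MR}(P_x\|P_{x'})\le\tfrac12L^2\|x-x'\|_\infty^2 .$$

All proofs are in Appendix B.

### 3.1 Certifying $\ell_2$-normed Robustness

**Theorem 8.** *For $D_{MR}$ robustness in $\ell_2$, $\ \alpha_d^*(\tau)\to\min(\tau,1/2)$.*

The Gaussian mechanism has magnitude at most $\tau+o(1)$. The $\sqrt{\log d}$ gap in UF therefore lies entirely in the lower bound.

For $D_\infty$ robustness in $\ell_2$, UF identifies no optimal mechanism. Here the pixel range helps.

**Theorem 9.** *For $D_\infty$ robustness in $\ell_2$,*
$$\Psi(\tau)\le\liminf_{d\to\infty}\alpha_d^*(\tau)\le\limsup_{d\to\infty}\alpha_d^*(\tau)\le\overline\Psi(\tau). \tag{3}$$

### 3.2 Certifying $\ell_\infty$-normed Robustness

**Theorem 10.** *For $D_\infty$ robustness in $\ell_\infty$, $\ \alpha_d^*(\tau)\to\min(\tau,1/2)$.*

The exponential mechanism thus stays optimal until the constant mechanism overtakes it. Our main result shows that $D_{MR}$ behaves differently.

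**Theorem 11.** *Let $Q_d\to\infty$ with $Q_d=o(\sqrt d/\log d)$. For $D^{Q_d}_{MR}$ robustness in $\ell_\infty$,*
$$\alpha_d^*(\tau)\to\Psi(\tau)\qquad\text{for every }\tau>0 .$$
*For $D_{MR}$ robustness in $\ell_\infty$, the bounds (3) hold.*

Here the $\sqrt{\log d}$ gap in UF lies in the mechanism. By Corollary 6, the least noise under untruncated $D_{MR}$ tends to exactly $1/(2n)$ at radius
$$r=\frac1{\pi}\sqrt{\frac{\epsilon}{2(n^2-1)d}}\,,$$
and it stays bounded away from $1/2$ if and only if $\tau<1$. Additive noise cannot match either statement.

**Corollary 12 (Additive noise).** *In any setting of Theorems 9 and 11, let $Z$ be independent of $x$, and suppose that $x\mapsto x+Z$ is robust at normalized radius $\tau$. Then $\mathbb P(\|Z\|_\infty\le b)\to0$ for every $0<b<\tau$. In particular, clipping $x+Z$ to the cube leaves magnitude at least $\min(\tau,1/2)-o(1)$.*

## 4 Numerical Values

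Table 2 evaluates the curve from its closed forms. By Corollary 12, clipped additive noise of magnitude $\alpha<1/2$ has normalized radius at most $\alpha$. The last row is therefore a lower bound on the gain in radius under truncated $D_{MR}$.

| Magnitude $\alpha$ | $1/16$ | $1/8$ | $1/4$ | $1/3$ | $2/5$ | $\uparrow1/2$ |
|---|---|---|---|---|---|---|
| $R(\alpha)$ | 0.0630 | 0.1291 | 0.2887 | $4/9$ | 0.6309 | 1 |
| $R(\alpha)/\alpha$ | 1.008 | 1.033 | 1.155 | $4/3$ | 1.577 | 2 |

Table 2: The optimal normalized radius.

These are limiting values for the noise measure of UF. We ran no experiments and make no claim about the accuracy of trained classifiers.

## 5 Conclusion

Below the grey level, the bounded pixel range gives no asymptotic benefit for ($D_{MR}$, $\ell_2$) or ($D_\infty$, $\ell_\infty$). In the other two settings of UF, input-dependent mechanisms beat all additive noise, and they remain nontrivial up to at least twice the radius. The trade-off is exactly $\Psi$ for truncated $D_{MR}$. For the untruncated divergences we proved equality at the radii $\tau_n$ and for $\tau\ge1$. Whether it holds at the remaining radii is open.

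## A Differential Privacy Background

For densities $p,p'$, we have $D_q(P\|P')=\frac1{q-1}\log\int p^qp'^{\,1-q}$ and $D_\infty(P\|P')=\log\operatorname{ess\,sup}p/p'$. These divergences add over products and do not increase under post-processing. Hölder's inequality gives, for every event $B$,
$$P'(B)\ge P(B)^{q/(q-1)}\,e^{-D_q(P\|P')}. \tag{4}$$
If $D_q\le q\epsilon$, the best order in (4) is $q=1+\sqrt{\log(1/P(B))/\epsilon}$, which does not involve $d$.

**Lemma 13 (Group privacy; Bun & Steinke, 2016; Bun et al., 2018).** *Let a mechanism be $(r,D^Q_{MR},\ell_p,\epsilon)$-robust, where $Q=\infty$ is allowed. If $k$ is a positive integer and $\|x-x'\|_p\le kr$, then $D_q(P_x\|P_{x'})\le qk^2\epsilon$ for $1<q<Q/k$.*

## B Omitted Proofs

### Proof of Theorem 5

We first check that (1) has a unique solution. Its left side is continuous and strictly increasing in $v\ge0$. At $v=0$ it is at most $\pi/2$, as we see by taking $a=b\ge0$. At $v=\pi$ it exceeds $\pi$, because $\gamma_1=\gamma_2=0$ would give $(0,a)=(b,0)$ and $a=b$, hence $a=0$.

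Let $\ell=1/(2\alpha)$ and $v=v(\ell)$, so that $\lambda=(v\ell)^2$. Both parts of the theorem come from one function $H$.

**Lemma 14.** *There are $T>\pi$, a $\pi$-periodic step function $s:\mathbb R\to[0,1)$, and a function $H\in C^1[0,T]$ that is positive on $(0,T)$ and zero at both ends, with the following properties. Extending $H$ by zero, we have*

*(a) $H''=-s^2H$ on $(0,T)$, away from the jumps of $s$;*

*(b) $\sum_{j\in\mathbb Z}H(\theta+j\pi)^2=1$ for all $\theta$;*

*(c) $\int_0^\pi\sqrt{1-s^2}=v$ and $\int_0^T\sqrt{1-s^2}=v\ell$.*

*Proof.* For integer $\ell$, take $T=\ell\pi$, $s=1/\ell$ and $H(\theta)=\sqrt{2/\ell}\,\sin(\theta/\ell)$.

Now let $\ell=n+\eta$, and let $(a,b)$ attain the minimum in (1). Taking absolute values of the entries increases neither angle, so we may assume $a,b\ge0$. Call the two square roots $\beta_1$ and $\beta_2$, so that $\beta_1+\beta_2=\pi$. Set $s_i=\gamma_i/\beta_i<1$ and $t_i=s_i/\sin\gamma_i$, with $t_i=1/\beta_i$ if $\gamma_i=0$.

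The function $\arccos^2$ extends smoothly past $1$, and $\partial\beta_i/\partial(\cos\gamma_i)=-t_i$. With $a_0=b_{n+1}=0$, the Lagrange conditions are therefore
$$t_1b_{j+1}+t_2b_j=\zeta a_j,\qquad t_1a_{j-1}+t_2a_j=\zeta b_j\qquad(1\le j\le n). \tag{5}$$
Both multipliers equal $\zeta=t_1\cos\gamma_1+t_2\cos\gamma_2$, as we see by pairing with $a$ and with $b$. Since $t_1,t_2>0$, one zero entry would force all entries to vanish. So $a,b>0$.

Put $T=n\pi+\beta_1$. Let $s=s_1$ on $[0,\beta_1)$ and $s=s_2$ on $[\beta_1,\pi)$. Define $H$ by two shortest great-circle arcs:

- On $[0,\beta_1]$, the vector $(H(\theta+j\pi))_{j=0}^{n}$ moves from $(0,a)$ to $(b,0)$ at speed $s_1$.
- On $[\beta_1,\pi]$, the vector $(H(\theta+j\pi))_{j=0}^{n-1}$ moves from $b$ to $a$ at speed $s_2$.

Then $H$ is continuous, positive on $(0,T)$ and zero at the ends. It satisfies (b), and it satisfies (a) on each piece. Property (c) follows from $\beta_1\sqrt{1-s_1^2}=\eta v$ and $\beta_2\sqrt{1-s_2^2}=(1-\eta)v$.

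It remains to show that $H'$ is continuous. If arc $i$ runs from $A$ to $B$, its initial velocity is $t_i(B-A\cos\gamma_i)$ and its final velocity is $t_i(B\cos\gamma_i-A)$. So the one-sided derivatives of $H$ at $j\pi$ are
$$t_2(a_j\cos\gamma_2-b_j)\quad\text{and}\quad t_1(b_{j+1}-a_j\cos\gamma_1).$$
At $(j-1)\pi+\beta_1$ they are
$$t_1(b_j\cos\gamma_1-a_{j-1})\quad\text{and}\quad t_2(a_j-b_j\cos\gamma_2).$$
Each pair agrees by (5). □

Let $\phi(\theta)=\sin\theta$ on $[0,\pi]$, and $\phi=0$ elsewhere.

**Lemma 15.** *There is a finite positive measure $m$ on $[0,T-\pi]$ with $H(\theta)^2=\int\phi(\theta-y)^2\,m(dy)$.*

*Proof.* Put
$$C(\theta)=\sum_{j\ge0}H(\theta-j\pi)^2,\qquad K(\theta)=\sum_{j\ge0}H'(\theta-j\pi)^2 .$$
The function $C$ is $C^1$ with values in $[0,1]$. It equals $0$ for $\theta\le0$ and $1$ for $\theta\ge T-\pi$. Call the points of $\pi\mathbb Z\cup(T+\pi\mathbb Z)$ break points. Away from them, define
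$$F=2C+\tfrac12C''=(2-s^2)C+K .$$
Then $F=0$ for $\theta<0$ and $F=2$ for $\theta>T-\pi$. We claim that $F$ is nondecreasing.

*Between break points.* Here $K'=-s^2C'$, so $F'=2(1-s^2)C'$. By (a) and periodicity, the Wronskian $H'(\theta)H(\theta+\pi)-H(\theta)H'(\theta+\pi)$ is constant on $[0,T-\pi]$. Its value is $H'(0)H(\pi)\ge0$. Hence $H'/H$ is nonincreasing along the points of $\theta+\pi\mathbb Z$ in $(0,T)$. The values of $HH'$ at these points therefore change sign at most once, from positive to negative. By (b) they sum to zero. Their initial partial sums are thus nonnegative, which says that $C'\ge0$.

*At break points in $[0,T-\pi]$.* The function $K$ jumps only at multiples of $\pi$, where it increases by $H'(0)^2$. For integer $\ell$ this suffices, since $s$ is constant. Otherwise, the speeds of the arcs give $\sum_{j\in\mathbb Z}H'(\theta+j\pi)^2=s(\theta)^2$. Comparing the two sides of $\theta=0$ yields $s_1^2-s_2^2=H'(0)^2$. So $F$ jumps by $H'(0)^2(1-C)\ge0$ at $j\pi$, and by $H'(0)^2C\ge0$ at $j\pi+\beta_1$. This proves the claim.

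Let $m=dF$ and $G=m*\phi^2$. Since $(\phi^2)''+4\phi^2=2\cdot\mathbf 1_{[0,\pi]}$, we have, as distributions,
$$G''+4G=2\big(F-F(\cdot-\pi)\big)=(H^2)''+4H^2 .$$
Both $G$ and $H^2$ vanish on $(-\infty,0)$, so they are equal. □

Now change variables by $x(\theta)=\frac1{v\ell}\int_0^\theta\sqrt{1-s^2}$. By (c), this maps $[0,T]$ onto $[0,1]$. It maps intervals of length $\pi$ onto intervals of length $1/\ell=2\alpha$. Moreover $(\partial_\theta f)^2=(1-s^2)(\partial_xf)^2/\lambda$.

*Part (i).* As a function of $\theta$, the product $fH$ is Lipschitz on $\mathbb R$ and supported in an interval of length $\pi$. Wirtinger's inequality, integration by parts and (a) give
$$\int f^2H^2\,d\theta\le\int\big(\partial_\theta(fH)\big)^2d\theta=\int\big((\partial_\theta f)^2+s^2f^2\big)H^2\,d\theta .$$
This is (2), with $\mu$ proportional to the image of $(1-s^2)H^2\,d\theta$.

*Part (ii).* Let $u_y=\phi(\theta-y)/H(\theta)$, and let $c_y$ be the midpoint of $[x(y),x(y+\pi)]$. Near each end of $[0,T]$, the function $H$ is smooth and has a simple zero, by (a). So each $u_y$ extends to a Lipschitz function on $[0,1]$.

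Lemma 15 gives $\int u_y^2\,dm=1$ in the interior. Differentiating it, and using $(\phi^2)''=2\phi'^2-2\phi^2$, gives almost everywhere
$$\int\phi\phi'\,dm=HH',\qquad \int\phi'^2\,dm=\tfrac12(H^2)''+H^2=H'^2+(1-s^2)H^2 .$$
Hence
$$\int(\partial_\theta u_y)^2dm=H^{-2}\int(\phi'-\phi H'/H)^2dm=1-s^2,$$
that is, $\int(\partial_xu_y)^2dm=\lambda$. By Cauchy–Schwarz,
$$\int\big(u_y(x)-u_y(x')\big)^2m(dy)\le\lambda(x-x')^2 . \tag{6}$$
This also extends the normalization to $x\in\{0,1\}$. □

### Proof of Corollary 6

(a) Let $1<\ell<\ell'$. Take the functions $u_y$ for $\ell'$, and apply (2) for $\ell$ to $x\mapsto u_y(x\ell/\ell')$. Integrating over $y$ gives $(v(\ell')\ell)^2\ge(v(\ell)\ell)^2$. So $v$ is nondecreasing, which is the claim.

(b) For $1/4<\alpha<1/2$ we have $n=1$, $\gamma_1=\pi/2$ and, at the minimum, $\gamma_2=0$. Equation (1) becomes
$$\sqrt{(1-2\alpha)^2+R^2}=2R+1-4\alpha .$$
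Thus $R$ runs continuously from $\tau_2$ to $1$, and solving for $\alpha$ gives the formula. In particular $R<1$ everywhere, so $\Psi=1/2$ on $[1,\infty)$. The value of $\overline\Psi$ there is immediate.

(c) We have $R(1/(2n))=\tau_n$, so $\Psi(\tau_n)=1/(2n)$. In $\overline\Psi(\tau_n)$, the term with index $n$ is the smallest, and it equals $1/(2n)$. For $n\ge3$ and $\tau_n\le\tau\le\tau_{n-1}$,
$$\tau\sqrt{1-(n-1)^{-2}}\le\Psi(\tau)\le\overline\Psi(\tau)\le\tau\sqrt{1-n^{-2}} .$$
The first inequality follows from (a). The second follows from Theorem 9, whose proof uses only part (a) of this corollary. Since $n=1/(2\tau)+O(1)$, the expansion follows.

(d) Choose $n$ with $\tau_n\le\tau$. Then $\overline\Psi(\tau)\le\tau\sqrt{1-n^{-2}}<\tau$. Also $\overline\Psi(\tau)\le(1+\tau)/4<1/2$. □

### Proof of Theorem 7

Put $\lambda=\pi^2/(4\rho^2)$, so that $L^2=4\lambda d+2N$.

**Step 1: the space.** We choose a space $M$ containing $[0,1]$ as a geodesic segment, with a 1-Lipschitz retraction onto that segment. Functions on $[0,1]$ are extended to $M$ through the retraction.

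In the first case, $M$ is the 3-sphere of radius $1/\pi$, the segment is a meridian, and the retraction is the distance from the pole $0$. Theorem 5 provides
$$u_y(x)=\sqrt{n/2}\;\frac{\phi(n\pi x-y)}{\sin\pi x},\qquad 0\le y\le(n-1)\pi .$$
On radial functions, $\Delta(h/\sin\pi x)=(h''+\pi^2h)/\sin\pi x$. So $\Delta u_y=-\pi^2(n^2-1)u_y=-\lambda u_y$ wherever $u_y>0$. Near a pole, $u_y$ is either zero or a multiple of $\sin(n\pi x)/\sin(\pi x)$. The latter is a polynomial in $\cos\pi x$, hence smooth on $M$.

In the second case, $M=\mathbb R$ and the retraction is clipping. Let $h(x)$ be $\frac12+\frac{x-1/2}\rho$, clipped to $[0,1]$. We use two labels with counting measure, and set
$$u_0=\cos(\pi h/2),\quad u_1=\sin(\pi h/2),\quad c_0=\alpha,\quad c_1=1-\alpha .$$
On $[0,1]$, each $u_y$ vanishes for $|x-c_y|>\alpha$.

In both cases, $p_y=u_y^2$ has a bounded Lipschitz gradient, and $u_y\Delta u_y\ge-\lambda u_y^2$ almost everywhere. Therefore
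$$2\Delta p_y+4\lambda p_y\ge4|\nabla u_y|^2\quad\text{a.e.} \tag{7}$$

**Step 2: the mechanism.** Draw $t$ from the exponential distribution of rate $N$. From each $x_i$, run an independent Brownian motion with generator $\Delta$ for time $t$, ending at $g_i$. Draw $y_i$ from $p_y(g_i)\,m(dy)$, and return $(c_{y_i})_{i\le d}$.

The error is at most $\alpha+\max_i\operatorname{dist}(g_i,x_i)$. Given $t$, each distance is stochastically dominated by $\sqrt{2t}$ times the length of a standard Gaussian vector in $\mathbb R^3$. On the sphere this is the radial comparison theorem (Hsu, 2002, §3.5). By Gaussian concentration, the maximum of $d$ such lengths has mean at most $\sqrt3+\sqrt{2\log d}$. Since $\mathbb E\sqrt t\le N^{-1/2}$, the magnitude bound follows.

By post-processing, it suffices to bound the divergences for the label vector $y$.

**Step 3: $D_\infty$.** Let $p_{y,t}=e^{t\Delta}p_y$, which is positive for $t>0$. Both spaces are groups, and $e^{t\Delta}$ is an average of translations, which are isometries. Hence $|\nabla p_{y,t}|\le e^{t\Delta}(2u_y|\nabla u_y|)$. Cauchy–Schwarz and (7) give
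$$|\nabla p_{y,t}|^2\le p_{y,t}\,\big(2\partial_tp_{y,t}+4\lambda p_{y,t}\big). \tag{8}$$
Write $\sigma_i=\partial_{x_i}\log p_{y_i,t}(x_i)$. Given $t$, the $\sigma_i$ are independent. We may differentiate $\int p_{y,t}\,m(dy)=1$ in $x$ and in $t$, because the derivatives fall on the heat kernel. With (8), this gives
$$\mathbb E[\sigma_i\mid t]=0,\qquad \mathbb E[\sigma_i^2\mid t]\le4\lambda. \tag{9}$$

Let $\Pi_t=\prod_ip_{y_i,t}(x_i)$. The density of $y$ is $\Pi=\int_0^\infty Ne^{-Nt}\Pi_t\,dt$, and its score is $S=\nabla_x\log\Pi=\mathbb E[\sigma\mid y]$. By (8), $\|\sigma\|_2^2\le4\lambda d+2\partial_t\log\Pi_t$. Integrating by parts in $t$, we obtain for *every* $x$ and $y$
$$\mathbb E\big[\|\sigma\|_2^2\mid y\big]\le4\lambda d+\frac{2N(\Pi-\Pi_0)}{\Pi}\le L^2. \tag{10}$$
Thus $\|S\|_2\le L$ everywhere, which proves the bound on $D_\infty$.

**Step 4: the score is sub-Gaussian.** For real $z$,
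$$e^{z-z^2/6}\le1+z+z^2/3$$
(Delyon, 2009). Indeed, $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

Fix $w\in\mathbb R^d$, and put $z_i=w_i\sigma_i$ and $V=L^2\|w\|_\infty^2$. By (10),
$$\langle w,S\rangle\le V/6+\mathbb E\Big[\sum_i(z_i-z_i^2/6)\,\Big|\,y\Big].$$
Jensen's inequality and (9) now give
$$\mathbb Ee^{\langle w,S\rangle}\le e^{V/6}\,\mathbb E\prod_i(1+z_i+z_i^2/3)\le e^{V/6}\big(1+\tfrac43\lambda\|w\|_\infty^2\big)^d\le e^{V/2}. \tag{11}$$

**Step 5: $D_{MR}$.** Fix $q>1$ and take $w=x-x'$. For $\omega\in[0,1]$, let $P^\omega$ be the law of $y$ at input $x'+\omega w$. Let $f=(dP^1/dP^0)^{q-1}$, which is bounded above and away from zero by Step 3. Define
$$b=1+\frac{1-\omega}{q-1},\qquad \Phi(\omega)=\frac1b\log\int f^b\,dP^\omega .$$
Let $\nu$ be the probability measure proportional to $f^bP^\omega$, and let $I=\mathrm{KL}(\nu\|P^\omega)$. Differentiation gives
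$$\Phi'(\omega)=-\frac{I}{(q-1)b^2}+\frac1b\,\mathbb E_\nu\langle w,S\rangle .$$
By (11) and the Gibbs variational inequality, $\mathbb E_\nu\langle w,S\rangle\le I/\kappa+\kappa V/2$ for every $\kappa>0$. The choice $\kappa=(q-1)b$ yields $\Phi'\le(q-1)V/2$. Finally, $\Phi(1)-\Phi(0)=\frac{q-1}qD_q(P^1\|P^0)$. Hence $D_q/q\le V/2$. □

### A convention for the lower bounds

In each lower bound below, we fix $\alpha_0<\alpha<1/2$ and $c>0$. We assume that, for infinitely many $d$, some robust mechanism satisfies
$$P_x(G_x)\ge c\quad\text{for all }x,\qquad\text{where } G_x=\{y:\|y-x\|_\infty\le\alpha_0\}. \tag{12}$$
Here $y$ denotes the output. By Markov's inequality, (12) holds for some $c$ whenever $\liminf\alpha_d^*(\tau)<\alpha_0$.

For Theorems 8 and 10, it is then enough to deduce $\tau\le\alpha$. For Theorems 9 and 11, it is enough to deduce $\tau\le R(\alpha)$, because $R$ is strictly increasing.

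### Proof of Theorem 8

*Upper bound.* Gaussian noise of variance $r^2/(2\epsilon)$ is robust (UF, Theorem 10). After clipping, its magnitude is at most $r\sqrt{\log(2d)/\epsilon}=\tau+o(1)$. The constant mechanism gives $1/2$.

*Lower bound.* For $x\in\{0,\alpha,2\alpha\}^d$, let $B_i(x)$ be the set of outputs $y$ for which $i$ is the only coordinate with $|y_i-x_i|>\alpha_0$. For fixed $x$, these sets are disjoint.

Suppose $x_i=\alpha$, and obtain $x^-$ and $x^+$ by changing $x_i$ to $0$ and to $2\alpha$. Any number is at distance at least $\alpha$ from one of these two values. So $G_x\subseteq B_i(x^-)\cup B_i(x^+)$, and one of the two sets has $P_x$-measure at least $c/2$. Fix $q>1$. By (4) and Lemma 13 with $k=\lceil\alpha/r\rceil$, the corresponding $x'\in\{x^-,x^+\}$ satisfies
$$P_{x'}(B_i(x'))\ge(c/2)^{q/(q-1)}e^{-qk^2\epsilon}=d^{-q\alpha^2/\tau^2-o(1)} .$$
This holds for every $i$ and every setting of the other coordinates. Summing over $i$ and averaging over the grid gives $1\ge\frac d3\,d^{-q\alpha^2/\tau^2-o(1)}$. Hence $\tau^2\le q\alpha^2$. Let $q\downarrow1$. □

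### Proof of Theorem 9

*Upper bound.* Take $\mathcal A$ from Theorem 7 with $N=\sqrt d$, and fix $0<\kappa<\min(1,\rho/\tau)$. Clip $\mathcal A(\kappa x)/\kappa$ to the cube. The resulting mechanism has magnitude at most $\alpha/\kappa+o(1)$. It satisfies both divergence bounds of Theorem 7 with $\kappa L$ in place of $L$. For large $d$ we have $\kappa L\le\pi\sqrt d/\tau$. So it is robust at normalized radius $\tau$, both for ($D_\infty$, $\ell_2$) and for ($D_{MR}$, $\ell_\infty$).

Thus $\limsup\alpha_d^*\le\alpha\max(1,\tau/\rho)$. The terms of $\overline\Psi$ come from $\rho=\tau_n$, from $\rho=\tau$ when $\tau<1$, and from the constant mechanism.

*Lower bound.* We first regularize the densities. Let $\chi_y(x)$ be $(\alpha-\|x-y\|_\infty)/(\alpha-\alpha_0)$, clipped to $[0,1]$. Then $\|\nabla\chi_y\|_2\le\|\nabla\chi_y\|_1\le1/(\alpha-\alpha_0)$ almost everywhere.

**Lemma 16.** *Let an $(r,D_\infty,\ell_p,\epsilon)$-robust mechanism satisfy (12). There are a measure $\nu$ and positive functions $\hat p_y(x)$ such that $\log\hat p_y$ is $(\epsilon/r)$-Lipschitz in $\ell_p$ and, for all $x$,*
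$$\int\hat p_y(x)\,\nu(dy)\le e^\epsilon,\qquad\int\hat p_y(x)\chi_y(x)^2\,\nu(dy)\ge c .$$

*Proof.* Chaining along a segment gives $P_z\le e^{\epsilon+(\epsilon/r)\|z-z'\|_p}P_{z'}$. Let $\nu=P_0$. For $z$ in a countable dense set, choose positive densities $p_y(z)$ of $P_z$. They obey the same inequalities outside one null set, which we discard. Put
$$\hat p_y(x)=\sup_zp_y(z)\,e^{-(\epsilon/r)\|x-z\|_p}.$$
This function has the Lipschitz property, and $p_y\le\hat p_y\le e^\epsilon p_y$ on the dense set. Both integral bounds hold there, and they extend to all $x$ by dominated convergence. □

Take $p=2$, so that $\epsilon/r=\pi\sqrt d/\tau$. Let $\mu$ and $\lambda$ be as in Theorem 5, and put $F_y=\sqrt{\hat p_y}\,\chi_y$. In each coordinate, $F_y$ vanishes outside an interval of length $2\alpha$. Apply (2) in every coordinate and integrate over $y$. With norms taken in $L^2(\mu^{\otimes d}\otimes\nu)$,
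$$\sqrt{\lambda d}\,\|F\|\le\|\nabla F\|\le\frac{\pi\sqrt d}{2\tau}\|F\|+\frac{e^{\epsilon/2}}{\alpha-\alpha_0}.$$
Since $\|F\|^2\ge c$, letting $d\to\infty$ gives $\tau\le\pi/(2\sqrt\lambda)=R(\alpha)$. □

### Proof of Theorem 10

*Upper bound.* The exponential mechanism is robust with expected noise $dr/\epsilon=\tau$ (UF, Theorems 13 and 15). We clip it, or use the constant mechanism.

*Lower bound.* Let $A$ be uniform on $[0,1-2\alpha]$. Independently, let $U$ be uniform on $[0,1]$ and let $B$ be a fair bit. Let $\mu$ and $\mu'$ be the laws of $A+2\alpha U$ and $A+2\alpha B$. The density of $\mu$ is positive on $(0,1)$, so $g=d\mu'/d\mu$ exists and has $\mu$-mean $1$.

Suppose that $f\ge0$ is Lipschitz and vanishes outside an open interval of length $2\alpha$. One of $f(A)$ and $f(A+2\alpha)$ is zero, so $\int_A^{A+2\alpha}|f'|\ge f(A)+f(A+2\alpha)$. Averaging over $A$ gives
$$\int|f'|\,d\mu\ge\frac1\alpha\int fg\,d\mu .$$

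Use Lemma 16 with $p=\infty$ and $\epsilon/r=d/\tau$, so that $\|\nabla\log\hat p_y\|_1\le d/\tau$. Put $Y(x)=\int\hat p_y(x)\chi_y(x)\,\nu(dy)$, which lies in $[c,e^\epsilon]$. Apply the last inequality to $\hat p_y\chi_y$ in every coordinate and integrate over $y$. For $x\sim\mu^{\otimes d}$, this gives
$$\frac1\alpha\,\mathbb E\Big[Y(x)\sum_ig(x_i)\Big]\le\frac d\tau\,\mathbb EY(x)+\frac{e^\epsilon}{\alpha-\alpha_0}.$$
By the law of large numbers, $\frac1d\sum_ig(x_i)\to1$ in $L^1$. Dividing by $d\,\mathbb EY$ and letting $d\to\infty$ gives $\tau\le\alpha$. □

### Proof of Theorem 11

*Upper bound.* The untruncated case was handled in the proof of Theorem 9. For the truncated case, the constant mechanism suffices if $\Psi(\tau)=1/2$. Otherwise take any $\alpha<1/2$ with $R(\alpha)>\tau$. Choose $B=B_d$ with $B/\log d\to\infty$ and $BQ_d/\sqrt d\to0$.

Add independent Laplace noise $W_i$ of scale $1/B$ to each pixel, clip, and apply the channel of Theorem 5 to each pixel independently. The magnitude is at most $\alpha+(1+\log d)/B=\alpha+o(1)$.

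For one pixel, the label has density $k_y(x)=\mathbb E\,u_y(\operatorname{clip}(x+W))^2$. Let $|x-x'|\le r$. The ratio $z=k_y(x)/k_y(x')$ lies in $[e^{-Br},e^{Br}]$. By (6) and Minkowski's inequality,
$$\int(\sqrt z-1)^2k_y(x')\,m(dy)\le\lambda r^2 .$$
For $q>1$, Taylor's theorem gives
$$z^q-1-q(z-1)\le\tfrac12q(q-1)e^{qBr}(z-1)^2\le2q(q-1)e^{(q+1)Br}(\sqrt z-1)^2 .$$
So each pixel contributes at most $2qe^{(q+1)Br}\lambda r^2$ to $D_q$. Uniformly over $1<q\le Q_d$, the whole mechanism satisfies
$$D_q/q\le(1+o(1))\,2\lambda r^2d=(1+o(1))\,\epsilon\,\tau^2/R(\alpha)^2,$$
which is below $\epsilon$ for large $d$.

*Lower bound.* It suffices to treat the truncated divergence. Let $\mu$ and $\lambda$ be as in Theorem 5. Fix a positive integer $k$ and $q>1$. Divide $[0,1]$ into cells of length $\delta=1/\lceil1/(2kr)\rceil$. Then $\delta\le2kr$ and $\delta/(2kr)\to1$. Draw $\xi\sim\mu$, and let $X,X'$ be the endpoints of its cell in random order.

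Let $f$ be a function on the grid that vanishes outside an interval of length $2\alpha_0+\delta$. For large $d$, its piecewise linear interpolant $\bar f$ vanishes outside an interval of length $2\alpha$. By (2),
$$\|f(X)\|_2\le\|\bar f(\xi)\|_2+\|f(X)-f(X')\|_2\le\Big(\frac1{\delta\sqrt\lambda}+1\Big)\|f(X)-f(X')\|_2 .$$
Consequently
$$\mathbb E f(X)f(X')\le\Theta\,\mathbb Ef(X)^2,\qquad \Theta=1-\frac{\lambda\delta^2}{2(1+\delta\sqrt\lambda)^2}.$$
The same bound applies to $|f|$. So this symmetric form, restricted to any such interval, has operator norm at most $\Theta$.

Now let $X,X'\in[0,1]^d$ consist of $d$ independent copies of the pair, and put $Z=(X+X')/2$. Only finitely many inputs occur, so their output laws have densities $p_y(x)$ with respect to a common measure $\nu$. Operator norms multiply under tensor products. Apply the tensorized bound to
$$x\mapsto\sqrt{p_y(x)}\;\mathbf 1\{\|x-y\|_\infty\le\alpha_0+\delta/2\}$$
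and integrate over $y$. When $y\in G_Z$, the indicator equals $1$ at both $X$ and $X'$. Therefore
$$\mathbb E\int_{G_Z}\sqrt{p_y(X)p_y(X')}\,\nu(dy)\le\Theta^d=\exp\Big(-\frac{k^2\epsilon\tau^2}{R(\alpha)^2}+o(1)\Big). \tag{13}$$

We bound the same integral from below. Write $p,p_+,p_-$ for the densities at $Z,X,X'$. Both $X$ and $X'$ are within $kr$ of $Z$. For large $d$ we have $q<Q_d/k$, so Lemma 13 gives $\int p^qp_\pm^{1-q}\le e^{(q-1)qk^2\epsilon}$. By Hölder's inequality,
$$c\le\int_{G_Z}p\le\Big(\int_{G_Z}\sqrt{p_+p_-}\Big)^{\frac{q-1}q}\Big(\int p^qp_+^{1-q}\Big)^{\frac1{2q}}\Big(\int p^qp_-^{1-q}\Big)^{\frac1{2q}} .$$
So the integral in (13) is always at least $c^{q/(q-1)}e^{-qk^2\epsilon}$. Letting $d\to\infty$ gives
$$\frac{\tau^2}{R(\alpha)^2}\le q+\frac{q\log(1/c)}{(q-1)k^2\epsilon}.$$
Let $k\to\infty$ and then $q\downarrow1$. We obtain $\tau\le R(\alpha)$. □

### Proof of Corollary 12

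Suppose that $\mathbb P(\|Z\|_\infty\le b)\ge c>0$ for infinitely many $d$. Fix $n\ge2$ and $0<\kappa<1/(2nb)$. The mechanism that clips $x+\kappa Z$ is robust at normalized radius $\kappa\tau$. It satisfies (12) with $\alpha_0=\kappa b<1/(2n)$. The lower bounds above, with $\alpha=1/(2n)$, give $\kappa\tau\le\tau_n$. Letting $\kappa\uparrow1/(2nb)$ gives $\tau\le bn/\sqrt{n^2-1}$, and letting $n\to\infty$ gives $\tau\le b$. This proves the first claim.

At the centre of the cube, the clipped mechanism has error $\min(\|Z\|_\infty,1/2)$. The second claim follows. □
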